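# A Short Proof that Robust and Partial Semi-Discrete Optimal Transport Can Be Solved to High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Raghvendra, Shirzadian and Yao (NeurIPS 2025) showed that $\lambda$-robust optimal transport between a continuous distribution in $\mathbb{R}^d$ and a distribution on $n$ points can be solved to additive error $\varepsilon$ in $n^{O(d)}\log(\Delta/\varepsilon)$ time, given a mass oracle; here $\Delta$ is the diameter of the input. Their proof analyzes a cost-scaling algorithm with five subroutines. We give a short proof by a different algorithm, which averages $O(n^3\log(n\Delta/\varepsilon))$ restricted Voronoi diagrams. The diagrams are chosen by an update to an $n\times n$ matrix that goes back to Yamnitsky and Levin. The update fixes the sum of the rows and increases the determinant, and these two facts bound the error. The proof uses no scaling, no network flows, and no existence or characterization of optimal solutions. It gives the same bound for partial transport without a search over $\lambda$.

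## 1 Introduction

Let $\mu$ be a continuous probability distribution with compact support $A\subset\mathbb{R}^d$, and let $\nu$ be a probability distribution on a set $B$ of $n$ points. Fix $p\ge1$, and charge $\mathrm{d}(a,b)=\|a-b\|^p$ for each unit of mass moved from $a$ to $b$. The *semi-discrete optimal transport* (OT) problem asks for the cheapest way to move $\mu$ onto $\nu$.

A small amount of distant mass can dominate this cost, and two variants allow such mass to be left behind. In *$\lambda$-robust OT*, each unit that is not moved costs $\lambda$. In *$\alpha$-partial OT*, exactly $\alpha$ units must be moved. The main algorithmic result of Agarwal *et al.* [3, Theorem 4.4] solves the robust problem to additive error $\varepsilon$ in $n^{O(d)}\Phi\log(\Delta/\varepsilon)$ time. Here $\Delta$ is the diameter of $A\cup B$, and $\Phi$ is the time for one mass query. This paper gives a simpler proof of that theorem.

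**Related Work.** The connection between semi-discrete OT and weighted Voronoi diagrams is classical [5]. Newton's method finds good weights quickly when $\mu$ is sufficiently regular [10]. For arbitrary $\mu$, the bound $n^{O(d)}\Phi\log(\Delta/\varepsilon)$ for ordinary OT was first obtained in [1] by cost scaling. Each scale overlays $\Theta(n^2)$ expanded Voronoi cells and calls an exact primal-dual solver for discrete OT. A residual-cycle argument then links consecutive scales.

A faster version based on augmenting paths appeared in [2]. The proof in [3] extends it to the robust problem, adding consolidating paths and a weight-reduction phase to control the untransported mass. A shorter route would be to cap the costs at $\lambda$ [11] and adapt [1]. That route still needs the overlay, the discrete solver and the argument linking the scales.

Our proof draws instead on cutting-plane methods. Nemirovski, Onn and Rothblum [12] showed that such methods yield *accuracy certificates*, which are coefficients for averaging oracle answers into a nearly optimal solution. Related constructions appear in [9, 13]. Yamnitsky and Levin [16] gave a cutting-plane method that maintains a simplex whose facets are nonnegative combinations of the constraints. Our matrix update is a version of their step, written in terms of the facets.

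We also borrow three standard devices: capping costs [11], adding dummy points [7, 8], and correcting marginals by trimming and refilling [4]. We prove what we need from all of these sources.

**Our Results.** We reprove the theorem of [3], for every $p\ge1$ and $\lambda>0$, together with its analogue for partial OT (Theorem 3.6). The algorithm accesses $\mu$ only through the cell masses of one restricted Voronoi diagram at a time.

What makes the proof short is an encoding of OT that fits the Yamnitsky–Levin step directly. To each weight vector $y$ we attach one vector $v_y$ that accounts for both the excess cost and the marginal error of its diagram. This vector is orthogonal to $y$, and it is bounded below however large $y$ is. As a result, we need no bounding box for the weights, no optimal dual solution, and no separate procedure to extract a certificate. The argument occupies Section 3 and uses only elementary linear algebra.

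One point about the oracle needs care. Theorem 4.4 of [3] speaks of an oracle for triangles, but its proof uses the oracle to measure regions bounded partly by circular arcs [3, Appendix E.7]. We therefore take the oracle to handle regions of constant complexity, as in [1]. Curved regions cannot be avoided: Appendix B shows that with straight triangles alone, a deterministic algorithm needs $\Omega(\varepsilon^{-1/8})$ queries even for $n=2$.

## 2 Relating Robust and Partial Transport to Complete Transport

This section fixes the definitions and reduces both variants to ordinary OT with a bounded cost.

**Partial and robust OT.** A *plan* $\tau$ is a nonnegative measure on $A\times B$ whose marginals are at most $\mu$ and $\nu$. Its total mass is $\mathrm{M}(\tau)$, and it is *complete* if $\mathrm{M}(\tau)=1$. For a cost function $c$, we write $c(\tau)=\int c\,d\tau$.

The $\lambda$-robust problem minimizes
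$$w_\lambda(\tau)=\mathrm{d}(\tau)+\lambda(1-\mathrm{M}(\tau))$$
over all plans. The $\alpha$-partial problem minimizes $\mathrm{d}(\tau)$ over plans of mass $\alpha\in(0,1]$. A feasible plan is *$\varepsilon$-close* if its objective value is within $\varepsilon$ of the infimum.

Every plan $\sigma$ has a *completion* $\sigma^+$. If $\sigma$ is complete, put $\sigma^+=\sigma$. Otherwise let $\mu'$ and $\nu'$ be the parts of $\mu$ and $\nu$ that $\sigma$ leaves unused, and put
$$\sigma^+=\sigma+\frac{\mu'\otimes\nu'}{1-\mathrm{M}(\sigma)}.$$

**Restricted Voronoi cells.** Fix an order on $B$ for breaking ties. For weights $y\in\mathbb{R}^B$, the *restricted Voronoi cell* $RV_y(b)$ consists of the points $a\in A$ such that $\mathrm{d}(a,b)\le y(b)$ and $b$ is the first minimizer of $\mathrm{d}(a,\cdot)-y(\cdot)$. A *diagram evaluation* computes the $n$ masses $\mu(RV_y(b))$ for a given $y$.

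**Model of computation.** We treat $d$ and $p$ as constants and assume $0<\varepsilon\le\min\{1,\Delta/2\}$. As in [3], masses are exact real numbers and arithmetic operations have unit cost. The oracle returns in time $\Phi\ge1$ the mass of any region defined by a constant number of inequalities, each comparing $\mathrm{d}(\cdot,b)$ or $\mathrm{d}(\cdot,b)-\mathrm{d}(\cdot,b')$ with a number.

In this model a diagram evaluation takes $n^{O(d)}\Phi$ time. The algorithm of [3] performs this routine step on a finer subdivision in every iteration. For completeness, Lemma A.1 proves the bound for every real $p\ge1$.

**Assignments.** Given a cost $c$ and weights $y$, an *assignment* $\pi_y$ sends all the mass at each point $a$ to a measurably chosen minimizer of $c(a,b)-y(b)$. Its first marginal is $\mu$. Its second marginal $m_y$, called its *load*, need not equal $\nu$.

**Lemma 2.1** (Robust OT). *Let $c=\min\{\mathrm{d},\lambda\}$.*

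*(i) If $\tau$ is an $\varepsilon$-close complete plan for $c$, then its restriction $\tau'$ to the pairs with $\mathrm{d}\le\lambda$ is an $\varepsilon$-close $\lambda$-robust plan.*

*(ii) For any $y$, one diagram evaluation gives the load of an assignment for $c$ and $y$.*

*Proof.* (i) Every plan $\sigma$ satisfies $c(\sigma^+)\le w_\lambda(\sigma)$, because $c\le\mathrm{d}$ and $c\le\lambda$. Hence
$$w_\lambda(\tau')=c(\tau)\le c(\sigma^+)+\varepsilon\le w_\lambda(\sigma)+\varepsilon .$$

(ii) Adding a constant to all weights does not change the minimizers, so assume that the largest weight is $y(b^*)=\lambda$. Then
$$\min_b\,\bigl(c(a,b)-y(b)\bigr)=\min\Bigl\{0,\ \min_b\,\bigl(\mathrm{d}(a,b)-y(b)\bigr)\Bigr\}.$$
On $RV_y(b)$ this minimum is attained at $b$. Outside all the restricted cells it is attained at $b^*$. $\square$

For the partial problem, add a dummy point $a_0$ to $A$ and a dummy point $b_0$ to $B$, each of mass $1-\alpha$. Pairs that involve a dummy cost $0$, and all other pairs cost $\mathrm{d}$. We call this the *padded instance*. Its complete plans have mass $2-\alpha$.

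**Lemma 2.2** (Partial OT).

*(i) If $\tau$ is an $\varepsilon$-close complete plan for the padded instance, then its restriction to $A\times B$, scaled to mass $\alpha$, is an $\varepsilon$-close $\alpha$-partial plan.*

*(ii) For any weights, one diagram evaluation gives the load of an assignment for the padded instance.*

*Proof.* (i) Any plan of mass $\alpha$ extends at no cost to a complete padded plan, by matching its unused mass to the dummies. So the padded optimum is at most the partial optimum. The restriction of $\tau$ has mass $\alpha+\tau(a_0,b_0)\ge\alpha$. Scaling it to mass $\alpha$ therefore keeps it a plan and does not increase its cost.

(ii) Shift the weights so that $y(b_0)=0$. Send $RV_y(b)$ to $b$ for each $b\in B$, send the rest of $A$ to $b_0$, and send $a_0$ to a point of largest weight. $\square$

## 3 An Averaging Algorithm for Semi-Discrete Optimal Transport

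It remains to find an $\varepsilon$-close complete plan for a measurable cost $c$ with values in $[0,D]$. Geometry plays no role in this task, and $(A,\mu)$ may be any probability space.

Dividing $c$ by $nD$, we assume that
$$0\le c\le 1/n,$$
and we aim for error $\delta=\varepsilon/(nD)$. Let $\mathrm{OPT}$ be the infimum of $c(\sigma)$ over complete plans $\sigma$. We identify $B$ with $\{1,\dots,n\}$ and write $\mathbf 1$ for the all-ones vector.

### 3.1 The Averaging Framework

**Error vectors.** Define the *error vector* $v_y\in\mathbb{R}^n$ of an assignment $\pi_y$ by
$$v_y=(\nu-m_y)-\langle y,\ \nu-m_y\rangle\,\mathbf 1 .$$
It can be computed from $y$ and the load alone.

**Lemma 3.1.** *For every $y\in\mathbb{R}^n$ and $b\in B$,*
$$c(\pi_y)+\nu(b)-m_y(b)\ \le\ \mathrm{OPT}+v_y(b). \tag{1}$$
*In particular, $v_y(b)\ge-2$. If $\langle\mathbf 1,y\rangle=1$, then $\langle v_y,y\rangle=0$.*

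*Proof.* Let $\sigma$ be a complete plan. It has the same first marginal as $\pi_y$, and $\pi_y$ minimizes $c(a,b)-y(b)$ at every $a$. Therefore
$$c(\pi_y)-\langle y,m_y\rangle\le c(\sigma)-\langle y,\nu\rangle .$$
Taking the infimum over $\sigma$ gives $c(\pi_y)\le\mathrm{OPT}-\langle y,\nu-m_y\rangle$. Adding $\nu(b)-m_y(b)$ to both sides gives (1).

The left side of (1) is at least $-1$, and $\mathrm{OPT}\le1$, so $v_y(b)\ge-2$. Finally, $\langle v_y,y\rangle=\langle y,\nu-m_y\rangle\,(1-\langle\mathbf 1,y\rangle)$. $\square$

**Repairing an average.** Let $\pi=\sum_t\theta_t\pi_{y_t}$ be a convex combination of assignments, with load $m=\sum_t\theta_tm_{y_t}$. For each $b$ with $m(b)>\nu(b)$, multiply the mass that $\pi$ sends to $b$ by $\nu(b)/m(b)$. The result is a plan, and we call its completion the *repair* of $\pi$.

**Lemma 3.2.** *The repair $\tau$ of $\pi$ satisfies $c(\tau)\le\mathrm{OPT}+\max_b\sum_t\theta_tv_{y_t}(b)$.*

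*Proof.* Removing mass does not increase the cost. The completion adds mass
$$\sum_b\max\{0,\ \nu(b)-m(b)\}\ \le\ n\max_b\,\bigl(\nu(b)-m(b)\bigr),$$
where the last maximum is nonnegative because $\nu$ and $m$ both sum to $1$. Each added unit costs at most $1/n$. Hence
$$c(\tau)\le\max_b\,\bigl(c(\pi)+\nu(b)-m(b)\bigr).$$
Now average (1) with coefficients $\theta_t$. $\square$

It is therefore enough to find a convex combination of error vectors whose coordinates are all at most $\delta$.

### 3.2 The Algorithm

The algorithm maintains an $n\times n$ matrix $F$ with rows $f_1,\dots,f_n$. Initially $F$ is the identity. Set
$$T=\bigl\lceil 4n^3\log_2(1+4/\delta)\bigr\rceil,$$
and perform the following steps for $t=1,\dots,T$.

1. *Query.* Solve $Fy_t=\frac1n\mathbf 1$ and compute $v_t=v_{y_t}$. If $v_t=0$, stop and return the repair of $\pi_{y_t}$.
2. *Change of basis.* Find $s_t>0$ and $z\in\mathbb{R}^n$ such that $s_tv_t=\sum_iz_if_i$ and $\sum_i|z_i|=1/n$. Let $k$ be the index of a largest entry of $z$.
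3. *Update.* Multiply each row $f_i$ by $1-z_i$. Then add $s_tv_t$ to row $k$.

The vector $v_t$ enters one row with coefficient $s_t$, and later rounds rescale that row. Let $w_t$ be its final coefficient, that is, $s_t$ times all the later multipliers of that row. Put $W=\sum_tw_t$. The algorithm returns the repair of $\sum_t(w_t/W)\,\pi_{y_t}$.

### 3.3 Analysis

**Correctness.** The first lemma also shows that $F$ stays invertible, so Steps 1 and 2 are well defined.

**Lemma 3.3.** *Each update uses positive multipliers, preserves the identity $\sum_if_i=\mathbf 1$, and multiplies $\det F$ by at least $1+1/(4n^2)$.*

*Proof.* Suppose that $F$ is invertible and $\sum_if_i=\mathbf 1$ at the start of round $t$. Then $\langle\mathbf 1,y_t\rangle=\sum_i\langle f_i,y_t\rangle=1$, so Lemma 3.1 gives
$$0=\langle s_tv_t,y_t\rangle=\frac1n\sum_iz_i .$$
Thus the positive entries of $z$ sum to $q=1/(2n)$, the negative entries sum to $-q$, and $z_k\ge q/n$. In particular, every multiplier $1-z_i$ is positive.

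The update subtracts $\sum_iz_if_i$ from the sum of the rows and adds the equal vector $s_tv_t$. So the sum is unchanged.

The new row $k$ is $f_k+\sum_{i\ne k}z_if_i$, and the other new rows are $(1-z_i)f_i$. Hence the determinant is multiplied by $\prod_{i\ne k}(1-z_i)$. In this product, the factors with $z_i<0$ contribute at least $1+q$, and those with $z_i>0$ contribute at least $1-(q-z_k)$. Therefore
$$\prod_{i\ne k}(1-z_i)\ \ge\ (1+q)\Bigl(1-q+\frac qn\Bigr)\ \ge\ 1+\frac qn-q^2\ =\ 1+\frac1{4n^2}.\qquad\square$$

**Lemma 3.4.** *After $T$ updates, $\sum_tw_tv_t(b)\le1$ for every $b$, and $W\ge1/\delta$.*

*Proof.* The final matrix is a positive diagonal matrix with each vector $w_tv_t$ added to one of its rows, and every $w_t$ is positive. Column $b$ sums to $1$ by Lemma 3.3, which proves the first claim.

Since $v_t(b)\ge-2$, the negative entries of a column sum to at least $-2W$. The column sums to $1$, so its $\ell_1$-norm is at most $1+4W$. By the Leibniz formula, a determinant is at most the product of the $\ell_1$-norms of the columns. Hence
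$$(1+4W)^n\ \ge\ \det F\ \ge\ \Bigl(1+\frac1{4n^2}\Bigr)^T\ \ge\ 2^{T/(4n^2)}\ \ge\ (1+4/\delta)^n.\qquad\square$$

By Lemma 3.4, every coordinate of $\sum_t(w_t/W)v_t$ is at most $1/W\le\delta$. By Lemma 3.2, the returned plan costs at most $\mathrm{OPT}+\delta$. If the algorithm stops early with $v_t=0$, Lemma 3.2 shows that the returned plan is optimal.

**Efficiency.** A round computes one load and solves two linear systems, using $O(n^3)$ arithmetic operations. One backward pass over the stored multipliers gives all the coefficients $\theta_t=w_t/W$ in $O(nT)$ operations.

The output consists of the weights $y_t$, the coefficients $\theta_t$ and the average load $m$. These describe the plan explicitly. After trimming, the fraction of the mass at $a$ that goes to $b$ is
$$\min\Bigl\{1,\frac{\nu(b)}{m(b)}\Bigr\}\sum_{t:\ \pi_{y_t}\text{ sends }a\text{ to }b}\theta_t ,$$
where the first factor is $1$ if $m(b)=0$. The completion divides the remaining mass at $a$ among the points $b$ in proportion to $\max\{0,\nu(b)-m(b)\}$.

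Undoing the normalization of $c$, we have proved the following.

**Proposition 3.5.** *For any measurable cost with values in $[0,D]$, an $\varepsilon$-close complete plan can be computed from at most $T=\lceil4n^3\log_2(1+4nD/\varepsilon)\rceil$ loads, with $O(n^3T)$ further arithmetic operations.*

Combining this with Section 2 gives the main theorem.

**Theorem 3.6.** *Fix $d\ge1$ and $p\ge1$. Let $\mu$ be a continuous distribution with compact support $A\subset\mathbb{R}^d$, accessed through a mass oracle with query time $\Phi$. Let $\nu$ be a distribution on a set $B\subset\mathbb{R}^d$ of $n$ points, and let $\Delta$ be the diameter of $A\cup B$.*

*For every $\lambda>0$, an $\varepsilon$-close $\lambda$-robust plan can be computed deterministically with $O(n^3\log(n\Delta/\varepsilon))$ diagram evaluations, in total time*
$$n^{O(d)}\,\Phi\,\log(\Delta/\varepsilon).$$
*The same bounds hold for an $\varepsilon$-close $\alpha$-partial plan, for every $\alpha\in(0,1]$.*

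*Proof.* For the robust problem, apply Proposition 3.5 to the cost $\min\{\mathrm{d},\lambda\}$ with $D=\Delta^p$, and use Lemma 2.1.

For the partial problem, divide the masses of the padded instance by $2-\alpha\le2$. Apply Proposition 3.5 with $n+1$ points, $D=\Delta^p$ and error $\varepsilon/2$. Then restore the masses and use Lemma 2.2.

Since $\varepsilon\le1$, we have $\Delta^p/\varepsilon\le(\Delta/\varepsilon)^p$, so $T=O(n^3\log(n\Delta/\varepsilon))$ in both cases. Each load needs one diagram evaluation, which takes $n^{O(d)}\Phi$ time. $\square$

## 4 Discussion

The number of rounds has no dependence on $d$ or $\lambda$. Geometry enters only through diagram evaluation, so Proposition 3.5 applies to any bounded cost whose loads can be computed.

The output can also be made small. The bound in Lemma 3.2 depends only on the average error vector, so by Carathéodory's theorem $n+1$ of the diagrams suffice.

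We have not optimized the exponent of $n$. In the plane, the analysis in [3, Section 4.3] gives the finer estimate $O(n^3(\Phi+n\log n)\log(\Delta/\varepsilon))$, which our algorithm does not match. Our bounds count arithmetic operations, and we make no claim about the bit length of the weights.

## A Evaluating a Restricted Voronoi Diagram

The usual way to measure a cell is to cut it into pieces of constant complexity. We give a direct argument that also covers irrational $p$. It follows the linear-algebra proof of the Sauer–Shelah lemma [14].

Call a set *basic* if it or its complement has the form
$$\{x\in\mathbb{R}^d:\ \|x-b\|^p-s\|x-b'\|^p\le r\},\qquad s\in\{0,1\},\ r\in\mathbb{R}.$$
The *atoms* of sets $H_1,\dots,H_j$ are the $2^j$ intersections obtained by choosing each $H_i$ or its complement.

We need one counting fact: there is a constant $C=C(d,p)$ such that any $j\ge1$ basic sets have at most $Cj^d$ nonempty atoms. For $p=2$, this is the familiar bound for arrangements of hyperplanes and spheres. In general, [6, Theorem 2.1(i)] gives this bound for any $j$ fibers in $\mathbb{R}^d$ of a fixed closed set definable in an o-minimal structure. The displayed inequality defines such a set in the real exponential field, which is o-minimal [15].

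**Lemma A.1.** *A diagram evaluation takes $n^{O(d)}\Phi$ time.*

*Proof.* Fix a constant $\kappa\ge1$ with $C\kappa^d<2^\kappa$. Then any $\kappa$ or more basic sets have an empty atom.

For a given $b$, write $RV_y(b)=A\cap H_1\cap\dots\cap H_n$ with basic sets $H_i$. For $S\subseteq[n]$, let $h_S$ be the indicator of $\bigcap_{i\in S}H_i$, regarded as an element of $L^1(\mu)$. Order the sets $S$ by $\sum_{i\in S}2^i$. Call $S$ *essential* if $h_S$ is not a linear combination of the indicators of earlier sets. Three properties follow.

- The essential subsets of $[j]$ index a basis for the span of the indicators of the positive-mass atoms of $H_1,\dots,H_j$. So there are $O(n^d)$ of them.
- If $S\subseteq[j]$ is not essential, then neither is $S\cup\{j+1\}$. To see this, multiply the linear relation by $h_{\{j+1\}}$.
- Essential sets have fewer than $\kappa$ elements. If $|S|\ge\kappa$, expanding the indicator of an empty atom of $(H_i)_{i\in S}$ expresses $h_S$ in terms of proper subsets of $S$.

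For $j=0,\dots,n$, we compute the positive-mass atoms of $H_1,\dots,H_j$, their masses, and the essential subsets of $[j]$. Atoms are stored as $0/1$ patterns. For $j=0$ there is one atom, of mass $1$, and the empty set is essential.

To pass from $j$ to $j+1$, query the mass of $H_{j+1}\cap\bigcap_{i\in S}H_i$ for every essential $S\subseteq[j]$. By the third property, each query involves at most $\kappa$ basic sets. By the first, the answers form a square nonsingular linear system in the unknowns $\mu(Z\cap H_{j+1})$, where $Z$ ranges over the current atoms. Solving it gives the new atoms and their masses.

By the second property, each new essential set is $S$ or $S\cup\{j+1\}$ for an old essential set $S$. Gaussian elimination on these candidates, taken in order and evaluated on the new atoms, identifies the essential ones.

Each step takes $n^{O(d)}\Phi$ time. After $n$ steps we know $\mu(H_1\cap\dots\cap H_n)$, and we repeat the procedure for every $b$. $\square$

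## B Straight Triangles Do Not Suffice

This appendix explains our reading of the oracle. It is not used in the proof of Theorem 3.6.

We allow either of two output formats. An algorithm may give the fraction of the mass at each point that goes to each $b$, as ours does. Alternatively, it may partition $A$ into regions and give the mass sent from each region to each $b$, as in [1, 3]. In the second format, that mass is drawn from the region in proportion to $\mu$.

**Proposition B.1.** *Let $d=p=\lambda=2$, and let $\nu$ be uniform on $\{(0,0),(3,0)\}$. Suppose a deterministic algorithm accesses $\mu$ only through the masses of straight triangles, and returns an $\varepsilon$-close $\lambda$-robust plan for every density on the unit disk. Then it makes $\Omega(\varepsilon^{-1/8})$ queries on some input as $\varepsilon\to0$.*

*Proof.* Put $u(a)=\|a\|^2$. Consider a continuous distribution $\mu$ on the disk, and choose $r\in[0,1]$ with $\mu(u\le r)=1/2$. Suppose that an $\varepsilon$-close plan sends a fraction $g(a)$ of the mass at $a$ to the origin, so that $\int g\,d\mu\le1/2$.

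Sending mass to $(3,0)$ costs more than $\lambda$ per unit. The robust cost of the plan is therefore at least $2-\int(2-u)g\,d\mu$. Comparing with the plan that sends exactly $\{u\le r\}$ to the origin gives
$$\varepsilon\ \ge\ \int(2-u)(\mathbf 1_{u\le r}-g)\,d\mu\ \ge\ \int(r-u)(\mathbf 1_{u\le r}-g)\,d\mu\ =\ \int|r-u|\,|\mathbf 1_{u\le r}-g|\,d\mu. \tag{2}$$

Now let $\mu$ be uniform on the disk. Then $u$ is uniform on $[0,1]$, and $r=1/2$. Suppose that the algorithm makes at most $N$ queries on this input, where $N\ge1$. The sides of the queried triangles lie on at most $3N$ lines.

The part of the circle $\{u=1/2\}$ within distance $\rho$ of a line has length $O(\sqrt\rho)$. Take $\rho=\gamma/N^2$ for a small absolute constant $\gamma>0$. Then some point $x$ of the circle is farther than $\rho$ from all the lines.

Take two disks of radius $\rho/4$, centered on the ray from the origin through $x$, at distance $\rho/2$ on either side of $x$. Form $\mu'$ by multiplying the density by $3/2$ on the inner disk and by $1/2$ on the outer disk. Every queried triangle contains both disks or misses both. So the algorithm produces the same output for $\mu$ and $\mu'$.

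Let $g$ and $g'$ be the fractions that this output describes for $\mu$ and $\mu'$. In the first format $g=g'$. In the second, $g\le2g'$ because $\mu'\le2\mu$.

The change moves mass $\eta=\rho^2/32$ inward across the circle, and $u<1/2-\eta$ on the inner disk. The median of $u$ under $\mu'$ is therefore $1/2-\eta$. The two measures agree on the annulus
$$Z=\{1/2-2\eta/3\le u\le1/2-\eta/3\},$$
which has mass $\eta/3$. Applying (2) to each measure gives
$$\varepsilon\ge\frac\eta3\int_Z(1-g)\,d\mu,\qquad \varepsilon\ge\frac\eta3\int_Zg'\,d\mu .$$
Add the first inequality to twice the second and use $g\le2g'$. This gives $3\varepsilon\ge\eta^2/9=\Omega(N^{-8})$. $\square$
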